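\documentclass{article}
\usepackage[scale=0.8]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}

\title{On the Robust Generalization Bound for Conditional Value-at-Risk:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional Value-at-Risk (CVaR) judges a decision by its worst outcomes, which are the ones most distorted by heavy tails and corrupted data. Mulumudi, Manupriya, Aminian and Raj proposed a truncated median-of-means estimator of CVaR and stated a uniform error bound for it under a $(1+\lambda)$-th moment condition and oblivious contamination. We give a short, self-contained proof of this bound. A median of block means lies between two half-sample means, and one exponential moment bound controls all such means. The only probabilistic tools are a ghost sample, the union bound, and the inequalities of Jensen and Markov. The result has explicit constants and holds for every sample size, every number of blocks, and adaptive adversaries. It also displays the dependence on the confidence level and the number of blocks, which the original statement suppresses and which we show to be necessary.
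\end{abstract}

\section{Introduction}

A learner that minimizes an estimated risk generalizes when the estimate is accurate uniformly over the hypothesis class. For CVaR, the average of the worst $\alpha$-fraction of losses, uniform accuracy is delicate: one extreme observation, genuine or planted, can dominate the empirical objective.

Mulumudi, Manupriya, Aminian and Raj \cite{MMAR} address this by truncating the Rockafellar--Uryasev loss, averaging it over blocks, and taking the median. Their Robust Generalization Bound \cite[Theorem 4.3]{MMAR} is the subject of this paper. For a class of complexity $d$ and a contaminated fraction $\epsilon$, it gives a uniform error of order
\[
(d\log n/n)^{\lambda/(1+\lambda)}+\epsilon^{\lambda/(1+\lambda)}.
\]

Their argument looks for a majority of blocks that are good for all hypotheses at once. Within a block, it uses Bousquet's form of Talagrand's inequality, an entropy integral, Hoeffding's comparison for sampling without replacement, and a hypergeometric tail bound. Across blocks, it appeals to negative association and a Chernoff bound. The argument also has a gap. With truncation level $B$ and a fixed margin $\gamma$, it bounds the effect of contamination by $(\epsilon+\gamma/4)B$ and then drops the term $\gamma B/4$, which does not tend to zero.

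In this work, we do not analyze individual blocks at all. The median is at most the mean of the upper half of the blocks and at least the mean of the lower half. Each half contains at least $n/2$ points, and $K$ blocks can form at most $2^K$ halves. It therefore suffices to control ordinary averages of bounded functions.

\medskip
\noindent\textbf{Contributions:}
\begin{itemize}
\item \textbf{An elementary proof of the robust bound (Section~\ref{sec:estimator}).}
We prove the bound for the same estimator under the same moment and entropy assumptions. None of the tools listed above is used. We also remove the random shuffling, the obliviousness of the adversary, and the restrictions on $n$ and $\epsilon$. Appendix~\ref{ap:main} contains the entire proof.

\item \textbf{The correct form of the statement (Section~\ref{sec:limits}).}
The printed bound cannot hold with constants that are uniform in the confidence level, the number of blocks and the moment bound. A two-point example shows that our dependence on each is of the right order.

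\item \textbf{Classes of finite pseudo-dimension (Section~\ref{sec:gen}).}
The same proof gives the rate of \cite[Theorem 3.2]{MMAR} for the truncated minimizer. That rate is claimed there without truncation, and we show that it then fails.
\end{itemize}

\subsection{Related Work}

Learning bounds for CVaR with bounded losses appear in \cite{LPS}, and heavy-tailed losses are studied in \cite{PJK,HH}. Balancing truncation bias against deviation under a $(1+\lambda)$-th moment is a standard device \cite{BCL}. The estimator considered here, including the restriction of its threshold to a bounded interval, is due to \cite{MMAR}. We know of no other proof of their theorem.

Uniform bounds for median-of-means and its relatives are usually obtained from bounded differences, symmetrization and contraction \cite{LLM,Minsker}, after which a Rademacher complexity or an expected supremum remains to be estimated. H{\o}gsgaard and Paudice \cite{HP} work with covers and two ghost samples. They treat clean data and need a number of blocks at least logarithmic in the size of the cover. Lovas and Tukora \cite{LT} argue block by block for mixing sequences. Analyses that discard every corrupted block, such as \cite{LLM,LT}, need most blocks to be clean, whereas in \cite{MMAR} all of them may contain outliers. Oliveira and Resende \cite{OR} obtain general guarantees under adaptive contamination for a different estimator, the trimmed mean.

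Our ingredients have precedents. Controlling the means of large subsamples is the idea behind resilience \cite{SCV}; we need it only for unions of blocks. Swapping points with a ghost sample goes back to \cite{VC}. Lemma~\ref{lem:ghost} is a variant of offset, or shifted, symmetrization \cite{LRS,ZH}, and asymmetric exponential inequalities for a swapped pair are used in \cite{SZ}. The closest result is the uniform Bernstein inequality of Li, Han and Jun \cite[Lemma 21]{LHJ}, which also starts from a scalar inequality and a ghost sample. We need only one value of the tuning parameter and no Cauchy--Schwarz step, but we claim no novelty for this type of inequality. Our negative results adapt the classical constructions of \cite{DLLO,EHKV,Catoni}.

\section{Background and Problem Formulation}

\subsection{Conditional Value-at-Risk (CVaR)}

Fix a level $\alpha\in(0,1)$, a distribution $P$, a class $\cH$ and a loss $\ell(h,z)\ge0$. We write $Pf=\E_{Z\sim P}f(Z)$. Following Rockafellar and Uryasev \cite{RU}, the CVaR of $h$ is
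\[
R_\alpha(h)=\inf_{\theta\in\mathbb R}P\phi_{h,\theta},
\qquad
\phi_{h,\theta}(z)=\theta+\frac1\alpha\big(\ell(h,z)-\theta\big)_+ .
\]

\subsection{Setup, Notation and Assumptions}

The two assumptions below are Assumptions 2.1 and 2.4 of \cite{MMAR}. As is customary, all suprema are taken to be measurable.

\begin{assumption}[Moment bound]\label{as:moment}
For some $\lambda\in(0,1]$ and $M>0$, every $h\in\cH$ satisfies $P\ell(h,\cdot)^{1+\lambda}\le M$.
\end{assumption}

Throughout, we put
\[
p=1+\lambda,\qquad T=M^{1/p}/\alpha,\qquad \Theta=[0,T],\qquad M_\phi=2M/\alpha^{p}.
\]
The quantity called $M_\phi$ in \cite{MMAR} equals ours up to a factor depending on $\lambda$.

\begin{assumption}[Entropy of the truncated class]\label{as:entropy}
There are $d,C_0\ge1$ such that, for all $0<u\le B$ and all probability measures $Q$, the class
$\cF_B=\{\min(\phi_{h,\theta},B):h\in\cH,\ \theta\in\Theta\}$
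is covered by at most $(C_0B/u)^d$ balls of radius $u$ in $L_2(Q)$.
\end{assumption}

\paragraph{Contamination.}
The clean sample $Z_1,\dots,Z_n$ is i.i.d.\ from $P$. The indices are split into $K$ blocks $\mathcal B_1,\dots,\mathcal B_K$ of equal size $m=n/K$, either deterministically or independently of the clean sample. The learner observes $\widetilde Z_1,\dots,\widetilde Z_n$, where $\widetilde Z_i\ne Z_i$ for at most $\epsilon n$ indices. The adversary may see both the clean sample and the blocks. The oblivious adversary of \cite{MMAR} is a special case.

\paragraph{The estimator.}
A median of $K$ values is any number $\mu$ such that at least $K/2$ of the values are $\ge\mu$ and at least $K/2$ are $\le\mu$. The truncated median-of-means estimator is
\begin{equation}\label{eq:estimator}
\widehat R_\alpha(h,\theta)=\operatorname*{median}_{1\le j\le K}\ \frac1m\sum_{i\in\mathcal B_j}\min\big(\phi_{h,\theta}(\widetilde Z_i),B\big),
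\qquad
\widehat R_\alpha(h)=\inf_{\theta\in\Theta}\widehat R_\alpha(h,\theta).
\end{equation}

\section{Robustness of CVaR}

This section states the main bound, compares it with the printed one, and shows that the differences between them are unavoidable.

\subsection{Estimator Robustness}\label{sec:estimator}

\begin{theorem}[Robust Generalization Bound]\label{thm:main}
Let Assumptions~\ref{as:moment} and~\ref{as:entropy} hold, let $\delta\in(0,1)$, and set
\[
L=d\log(C_0n)+\log(1/\delta)+K+2 .
\]
For each $B>0$, with probability at least $1-\delta$,
\begin{equation}\label{eq:anyB}
\sup_{h\in\cH}\big|\widehat R_\alpha(h)-R_\alpha(h)\big|
\le \frac{M_\phi}{B^{\lambda}}+\frac{8BL}{n}+2\epsilon B .
\end{equation}
In particular, the choice $B=\big(M_\phi/\max\{L/n,\epsilon\}\big)^{1/p}$ gives
\begin{equation}\label{eq:main}
\sup_{h\in\cH}\big|\widehat R_\alpha(h)-R_\alpha(h)\big|
\le \frac{(2M)^{\frac1{1+\lambda}}}{\alpha}
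\left[\,9\Big(\frac Ln\Big)^{\frac{\lambda}{1+\lambda}}+3\,\epsilon^{\frac{\lambda}{1+\lambda}}\right].
\end{equation}
\end{theorem}

\noindent The proof is in Appendix~\ref{ap:main}.

\paragraph{Discussion.}
Theorem 4.3 of \cite{MMAR} assumes in addition that $\epsilon\le1/2-\gamma$ and $n\ge Cd\log n/\gamma^2$. Its bound is printed as
\begin{equation}\label{eq:printed}
C_1\Big(\frac{M_\phi\,d\log n}{n}\Big)^{\lambda/p}+C_2\,M_\phi^{1/p}\epsilon^{\lambda/p}.
\end{equation}
There $M_\phi$ is regarded as a constant, and the proof absorbs $K\asymp\gamma^{-2}\log(4/\delta)$ into the constants. With these conventions, \eqref{eq:main} implies \eqref{eq:printed}. Indeed, for $n\ge2$ we have $L\le A\,d\log n$ with $A=A(C_0,K,\delta)$, so we may take
\[
C_1=9A^{\lambda/p}M_\phi^{(1-\lambda)/p},\qquad C_2=3.
\]
In the whole range $K+\log(1/\delta)\le d\log n$, the constant $A$ depends on $C_0$ alone. As in \cite{MMAR}, our $B$ is the smaller of a statistical level and an adversarial level; we keep the logarithmic terms in the former.

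\paragraph{Takeaway:}
\emph{The robustness comes from truncation. The median adds $K$ to the complexity term, and $K=1$ already achieves the rate.}

\subsection{Intrinsic Limits}\label{sec:limits}

We next show that \eqref{eq:printed} cannot be read with constants depending only on $\lambda$. For $q\in(0,\alpha]$, write
\[
\Delta(q)=\alpha^{-1}M^{1/p}q^{\lambda/p}.
\]

\begin{proposition}[Necessity of the dependence on $\delta$, $\epsilon$, $K$ and $M$]\label{prop:limits}
Consider one hypothesis with loss $(M/q)^{1/p}z$ on $z\in\{0,1\}$, and let $P$ be $\mathrm{Bernoulli}(0)$ or $\mathrm{Bernoulli}(q)$. Both assumptions hold, with $d=C_0=2$.
\begin{enumerate}
\item[(i)] Let $\delta\le1/4$ and $q=\max\big\{\frac\epsilon2,\frac1{2n}\log\frac1{2\delta}\big\}\le\min\{\alpha,\frac12\}$. For every estimator, one of the two laws and an admissible adversary force an error of at least $\Delta(q)/2$ with probability greater than $\delta$.
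\item[(ii)] Let $\epsilon=0$ and $q=K/(8n)\le\alpha$. Under $\mathrm{Bernoulli}(q)$, for every $B$, the estimator \eqref{eq:estimator} has error $\Delta(q)$ with probability at least $3/4$.
\end{enumerate}
\end{proposition}

\noindent The proof is in Appendix~\ref{ap:limits}.

\paragraph{Remark.}
Taking $\epsilon=0$ and $\delta=e^{-\sqrt n}$ in (i) shows that no estimator satisfies \eqref{eq:printed} with $C_1$ independent of $\delta$. Varying $M$ shows that its exponent must be $1/(1+\lambda)$. Part (ii) shows that the term $K$ in $L$ is a real cost of taking the median.

\section{Generalization in CVaR}\label{sec:gen}

We now take $\epsilon=0$ and $K=1$, so that \eqref{eq:estimator} is a truncated empirical CVaR. The entropy assumption can then be replaced by a bound on the pseudo-dimension.

\begin{proposition}[Pseudo-dimension bounds]\label{prop:vc}
Let Assumption~\ref{as:moment} hold, let $n\ge2$, and let $\{\ell(h,\cdot):h\in\cH\}$ have pseudo-dimension at most $d$, where $d\ge1$ is an integer. There is a level $B=B(M,\lambda,\alpha,d,n,\delta)$ such that, with probability at least $1-\delta$, every minimizer $\widehat h$ of $\widehat R_\alpha$ satisfies
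\begin{equation}\label{eq:vc}
R_\alpha(\widehat h)-\inf_{h\in\cH}R_\alpha(h)
\le \frac C\alpha\,M^{\frac1{1+\lambda}}\Big(\frac{d\log n+\log(1/\delta)}{n}\Big)^{\frac\lambda{1+\lambda}},
\end{equation}
where $C$ is an absolute constant. Conversely, if $n\ge d/(2\alpha)$, there is a class of $2^d$ hypotheses on which every learner has expected excess risk at least $\frac14\Delta\big(\frac d{2n}\big)$ for some $P$ satisfying Assumption~\ref{as:moment}.
\end{proposition}

\noindent The proof is in Appendix~\ref{ap:gen}.

\paragraph{Discussion.}
In \cite[Theorem 3.2]{MMAR}, the bound \eqref{eq:vc} is asserted for the untruncated empirical minimizer. Appendix~\ref{ap:gen} gives a counterexample with two hypotheses. The cause is the tail scarcity that the same paper studies in its Section 4.3: with polynomially small probability, a single observation changes the minimizer.

\section{Conclusion}

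The robust generalization bound for CVaR follows from a deterministic comparison of the median with two half-sample means and from one exponential moment bound. This route needs no analysis of how outliers fall into blocks. It therefore covers adaptive contamination, and it makes the cost of the confidence level and the number of blocks explicit.

\newpage
\appendix
\part*{Appendix}

\section{Estimator Robustness}\label{ap:main}

\subsection{An exponential moment bound}

\begin{lemma}[Ghost-sample inequality]\label{lem:ghost}
Let $J=[0,1]$ or $J=[-1,0]$. Let $\cG$ be a class of $J$-valued functions that, for every probability measure $Q$, is covered by at most $N$ balls of radius $1/n$ in $L_1(Q)$. Then for $1\le k\le n$,
\[
\E\,\sup_{g\in\cG}\,\exp\Big(\frac14\sum_{i=1}^k\big(g(Z_i)-Pg-Pg^2\big)\Big)\le e^{3/2}N .
\]
\end{lemma}

\begin{proof}
Let $\psi(a,b)=(a-b-b^2)/4$ for $a,b\in J$. Then $\psi(a,b)=D-S$ and $\psi(b,a)=-D-S$, where
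\[
D=(a-b)(2+a+b)/8,\qquad S=(a^2+b^2)/8 .
\]
Since $|2+a+b|\le4$ and $ab\ge0$, we have $D^2/2\le(a-b)^2/8\le S$. Hence
\begin{equation}\label{eq:pair}
\tfrac12\big(e^{\psi(a,b)}+e^{\psi(b,a)}\big)=e^{-S}\cosh D\le e^{-S+D^2/2}\le1 .
\end{equation}

Put $Z_i^+=Z_i$, and let $(Z_i^-)_{i\le k}$ be an independent copy of the sample. For $\sigma\in\{+,-\}^k$ define
\[
W_\sigma(g)=\sum_{i=1}^k\psi\big(g(Z_i^{\sigma_i}),\,g(Z_i^{-\sigma_i})\big).
\]
The exponent in the lemma is $\E[W_\sigma(g)\mid Z^+]$ for $\sigma=(+,\dots,+)$. By Jensen's inequality, the expectation in the lemma is at most $\E\sup_g e^{W_\sigma(g)}$. Swapping $Z_i^+$ with $Z_i^-$ preserves the joint law, so this quantity is the same for every $\sigma$. We may therefore take $\sigma$ uniformly random and independent of the points.

Now fix the $2k$ points and let $Q$ be their empirical measure, which does not depend on $\sigma$. Let $\mathcal C$ be the set of centers of a cover for $Q$; by clipping, we may assume that they are $J$-valued. Both partial derivatives of $\psi$ are at most $3/4$ in absolute value. So if $g'\in\mathcal C$ is nearest to $g$, then
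\[
|W_\sigma(g)-W_\sigma(g')|\le\tfrac34\cdot2k\,\|g-g'\|_{L_1(Q)}\le\tfrac32 .
\]
It follows that
\[
\E_\sigma\sup_{g\in\cG}e^{W_\sigma(g)}\le e^{3/2}\sum_{g'\in\mathcal C}\E_\sigma e^{W_\sigma(g')}\le e^{3/2}N,
\]
because each term of the sum is a product of $k$ factors of the form \eqref{eq:pair}.
\end{proof}

\subsection{Robust estimation under adversarial contamination}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We condition on the blocks, which leaves the clean sample i.i.d.

\medskip\noindent\textbf{The threshold.}
If $\theta<0$, then $\phi_{h,\theta}\ge\phi_{h,0}$. If $\theta>T$, then $P\phi_{h,\theta}>T\ge P\phi_{h,0}$, since $P\ell(h,\cdot)\le M^{1/p}$. Thus $R_\alpha(h)=\inf_{\theta\in\Theta}P\phi_{h,\theta}$, and it suffices to bound $|\widehat R_\alpha(h,\theta)-P\phi_{h,\theta}|$ uniformly on $\cH\times\Theta$. For such a pair, write $\phi=\phi_{h,\theta}$ and $f=\min(\phi,B)$. Since $0\le\phi\le\max\{\theta,\ell(h,\cdot)/\alpha\}$, we have $P\phi^p\le T^p+M/\alpha^p=M_\phi$.

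\medskip\noindent\textbf{The median and the contamination.}
Call a union $I$ of at least $K/2$ blocks a \emph{half-sample}, and let $P_If=|I|^{-1}\sum_{i\in I}f(Z_i)$ be its clean mean. There are at most $2^K$ half-samples, and each has $|I|\ge n/2$.

The blocks whose observed mean is at least the median form a half-sample whose observed mean is at least the median. The same holds with the inequalities reversed. On any half-sample, the observed and clean means differ by at most $\epsilon nB/|I|\le2\epsilon B$. Hence, deterministically,
\begin{equation}\label{eq:half}
\big|\widehat R_\alpha(h,\theta)-Pf\big|\le\max_I|P_If-Pf|+2\epsilon B .
\end{equation}

\medskip\noindent\textbf{The clean half-samples.}
Apply Lemma~\ref{lem:ghost} to each half-sample and to each of the two classes $\pm\cF_B/B$. The $L_1$ norm is at most the $L_2$ norm, so Assumption~\ref{as:entropy} with $u=B/n$ allows $N=(C_0n)^d$. By Markov's inequality and a union bound, all the exponents in the lemma are at most $L$, except with probability
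\[
2^{K+1}e^{3/2}Ne^{-L}=2e^{-1/2}(2/e)^K\delta\le\delta .
\]
Outside this event, for all half-samples $I$ and all $f\in\cF_B$,
\begin{equation}\label{eq:clean}
|P_If-Pf|\le\frac{Pf^2}{B}+\frac{4BL}{|I|}\le\frac{Pf^2}{B}+\frac{8BL}{n}.
\end{equation}

\medskip\noindent\textbf{The truncation.}
Considering the cases $\phi\le B$ and $\phi>B$ gives
\[
(\phi-f)+f^2/B=\min\{\phi,\phi^2/B\}\le\phi^{1+\lambda}/B^{\lambda}.
\]
Therefore $|P\phi-Pf|+Pf^2/B\le M_\phi B^{-\lambda}$. Together with \eqref{eq:half} and \eqref{eq:clean}, this proves \eqref{eq:anyB}.

For the stated choice of $B$, we have $M_\phi B^{-\lambda}=M_\phi^{1/p}\max\{L/n,\epsilon\}^{\lambda/p}$, and $Bx\le M_\phi^{1/p}x^{\lambda/p}$ for $x\in\{L/n,\epsilon\}$. This gives \eqref{eq:main}.
\end{proof}

\section{Intrinsic Limits}\label{ap:limits}

For $\theta\ge0$ we have $P(\ell-\theta)_+\ge P\ell-\theta P(\ell>0)$, and negative thresholds never improve on $\theta=0$. Hence, for any integrable loss $\ell=\ell(h,\cdot)\ge0$,
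\begin{equation}\label{eq:rare}
P(\ell>0)\le\alpha\quad\Longrightarrow\quad R_\alpha(h)=P\ell/\alpha .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
The $p$-th moment of the loss is $0$ or $M$. The class $\cF_B$ is a subset of the square $[0,B]^2$, which splits into $\lceil B/u\rceil^2\le(2B/u)^2$ cells of side at most $u$. So both assumptions hold. By \eqref{eq:rare}, the CVaR is $0$ under $\mathrm{Bernoulli}(0)$ and $\Delta(q)$ under $\mathrm{Bernoulli}(q)$.

(i) Let the adversary replace all ones by zeros whenever there are at most $\epsilon n$ of them. Under $\mathrm{Bernoulli}(q)$, the observed sample is then identically zero with probability at least $2\delta$. If $q=\epsilon/2$, this follows from Markov's inequality and $2\delta\le1/2$. Otherwise it follows from $(1-q)^n\ge e^{-2qn}=2\delta$.

Consider the possibly randomized estimate on the zero sample. If it is at least $\Delta(q)/2$ with probability at least $1/2$, the claim holds under $\mathrm{Bernoulli}(0)$. If not, it holds under $\mathrm{Bernoulli}(q)$.

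(ii) The expected number of ones is $K/8$. With probability at least $3/4$, fewer than $K/2$ blocks contain a one. In that case $\widehat R_\alpha(h,0)=0$, so $\widehat R_\alpha(h)=0$.
\end{proof}

\section{Generalization in CVaR}\label{ap:gen}

Here we use Haussler's bound \cite{Haussler}. For every $Q$ and $u\in(0,1]$, a class of $[0,1]$-valued functions with pseudo-dimension at most $d$ is covered by at most $e(d+1)(2e/u)^d$ balls of radius $u$ in $L_1(Q)$.

\begin{proof}[Proof of Proposition~\ref{prop:vc}]
\textbf{Upper bound.}
Taking $\theta=(M/\alpha)^{1/p}$ and using $(\ell-\theta)_+\le\ell^p\theta^{-\lambda}$ gives $0\le R_\alpha(h)\le2\alpha^{-1}M^{1/p}\alpha^{\lambda/p}$ for all $h$. This proves \eqref{eq:vc} when $\alpha<1/n$, so assume that $\alpha\ge1/n$.

Since $\phi\ge\max\{\ell,\theta\}$, the value $\min(\phi,B)$ is unchanged when $\ell$ and $\theta$ are truncated at $B$. It is also $(1/\alpha)$-Lipschitz in each of them. Cover the truncated losses in $L_1(Q)$, and the interval $[0,B]$, each at radius $\alpha B/(2n)$. Truncation does not increase pseudo-dimension, so this produces an $L_1(Q)$ cover of $\cF_B$ at radius $B/n$ of size at most
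\[
N=e(d+1)(4en/\alpha)^d\lceil n/\alpha\rceil,\qquad\text{with}\quad \log N=O(d\log n).
\]
Such a cover is all that Appendix~\ref{ap:main} takes from Assumption~\ref{as:entropy}. Hence \eqref{eq:main} holds with $L=\log N+\log(1/\delta)+3$. The excess risk of $\widehat h$ is at most twice the uniform error, which gives \eqref{eq:vc}.

\medskip\noindent\textbf{Lower bound.}
Let $q=d/(2n)$, $t=(M/q)^{1/p}$ and $\cH=\{\pm1\}^d$. On the space $\{0\}\cup(\{1,\dots,d\}\times\{\pm1\})$, set $\ell(h,0)=0$ and $\ell(h,(j,s))=t\,\mathbf 1\{h_j\ne s\}$. For $v\in\cH$, let $P_v$ put mass $1/(2n)$ on each point $(j,v_j)$ and the remaining mass on $0$. Assumption~\ref{as:moment} holds, and by \eqref{eq:rare} the excess risk of $h$ is $t\,\#\{j:h_j\ne v_j\}/(2n\alpha)$.

Draw $v$ uniformly. Each index $j$ is absent from the sample with probability $(1-\frac1{2n})^n\ge\frac12$, and in that case the learner misses $v_j$ with probability $\frac12$. The average excess risk is therefore at least $td/(8n\alpha)=\Delta(q)/4$.
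\end{proof}

\paragraph{Failure without truncation.}
Fix $\alpha$ and $\lambda$, and let $n$ be large. Put $t=2\alpha n$ and $Z\sim\mathrm{Bernoulli}(t^{-p})$. Take two hypotheses with $\ell(h_1,z)=tz$ and $\ell(h_2,z)=1$, so that $M=d=1$. Then $R_\alpha(h_2)=1$, while \eqref{eq:rare} gives $R_\alpha(h_1)=t^{-\lambda}/\alpha\to0$.

With probability $(1+o(1))\,nt^{-p}\asymp n^{-\lambda}$, exactly one observation equals $1$. On this event, \eqref{eq:rare} applied to the empirical measure shows that the untruncated empirical CVaR of $h_1$ is $t/(\alpha n)=2$. The untruncated minimizer therefore selects $h_2$ and has excess risk $1-o(1)$. For $\delta=n^{-2}$, this event has probability greater than $\delta$, while the right-hand side of \eqref{eq:vc} tends to zero.

\end{document}
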